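# Finite-State Long-Run Approximate Equilibria in Asymmetric Information Stochastic Games with a Mixing Action Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asymmetric information stochastic game (AISG), a best response to a finite-memory opponent can require more memory than the opponent has. It is therefore unclear whether players can hold finite, correct models of each other and remain nearly rational in the long run. We prove that they can in every finite discounted AISG in which, for one action profile, the set of possible next states does not depend on the current state. The number of players, the costs and the observation kernel are arbitrary, and hidden actions may control the state. For every $\varepsilon>0$ there is an $\varepsilon$-Nash equilibrium with $\mathrm{poly}(1/\varepsilon)$ bits of memory whose expected continuation regret, against deviations with perfect recall, has long-run average at most $\varepsilon$. If every player can also shift the observation law of every other player, the strategies can be chosen without knowledge of the opponents' costs. Play then converges from any initial condition to a unique steady state, with expected regret at most $\varepsilon$ at every late date. Both conditions hold for almost all kernels when the state, action and observation sets each have at least two elements.

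## I. Introduction

Attackers and defenders of an IT infrastructure act on the same system but see different parts of it. To predict an opponent, a player must estimate what the opponent has seen, including what it has inferred about the player. The resulting hierarchy of beliefs grows for as long as the game continues.

Earlier work controls this growth by restricting the information structure, through common information [3], information sharing [4], strategy-independent beliefs [5], or decoupled dynamics [6]. Li, Hammar, Stadler and Zhu [1] restrict the players instead. In their conjectural online learning (COL), each player has finitely many conjectures about its opponent and keeps a first-order belief. For games with independent states and observed actions, they show that play, if it converges, reaches a Berk–Nash equilibrium [2]. The conjectures may be wrong, so the players may still be far from optimal.

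This leaves a question on which the approach depends: *can finite conjectures be correct and nearly rational at the same time, in the long run, when hidden actions control a hidden state?*

We answer it affirmatively for discounted games with one mixing action profile (Assumption 1). There are two obstacles. Periodically restarting a finite-horizon equilibrium is unsafe, because that equilibrium may rely throughout on its first observations, and a player who remembers what preceded the restart predicts them too well. Reusing the same first observations is also unsafe, because actions gradually reveal them.

Our construction rests on a dichotomy. Information that could leak to a player can be sent to it deliberately, and the remaining information stays almost hidden however often it is used. **Our contributions**, all under Assumption 1, are as follows.

1. We construct finite-state $\varepsilon$-Nash equilibria whose expected continuation regret has long-run average at most $\varepsilon$ (Theorem 1). They are approximate Berk–Nash equilibria with exactly correct conjectures and first-order beliefs on a finite enlarged state space (Corollary 1).
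2. Under a generic signaling condition, we give uncoupled finite-state strategies that converge in law from every initial condition and have expected regret at most $\varepsilon$ at every late date (Theorem 2).
3. For games with a stationary start and at least two actions per player, we characterize when uncoupled strategies can achieve small average regret (Corollary 2).

## II. Asymmetric Information Stochastic Game

A game consists of players $k\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, finite sets $\mathcal S,\mathcal A^k,\mathcal O^k$ of states, actions and observations, costs $c^k(s,a)\in[0,1]$, and a discount factor $\gamma\in[0,1)$. The first state and observation profile $(S_1,O_1)$ have an arbitrary law. After the action profile $A_t$,
$$S_{t+1}\sim f(\cdot\mid S_t,A_t),\qquad O_{t+1}\sim z(\cdot\mid S_{t+1},A_t).$$
Player $k$ receives only the feedback $(A^k_t,O^k_{t+1})$. Observations may be correlated across players. Players randomize privately and independently.

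A *finite-state strategy* has a finite memory set $\mathcal M^k$, initialized from $O_1^k$. The action is drawn from a law depending on the current memory $M^k_t$. The next memory is drawn from a law depending on $M^k_t$ and the new feedback. Neither law depends on $t$. The strategy uses $\log_2|\mathcal M^k|$ bits. The history $\mathbf h^k_t$ comprises all of player $k$'s observations, actions and memory states so far.

### A. Belief Hierarchies and Finite Memory

For a single controller, filter stability makes a finite observation window nearly optimal [8]. A related forgetting condition gives finite approximations of zero-sum games with public signals [7]. With private signals, a player must also predict the oldest observations in its opponent's window, and filter stability does not make earlier observations irrelevant for that task.

The closest results address this through further assumptions. Sang and Maheshwari [5] assume strategy-independent beliefs and uniform approximation of private beliefs by windows. Jordan and Kamgarpour [6] treat potential games with decoupled dynamics. Phelan and Skrzypacz [9] show how to check whether given automata form an equilibrium under private monitoring. We allow general finite memories rather than windows, and place no restriction on $z$.

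### B. Long-Run Rationality

For a profile $\pi$, define the continuation cost and regret by
$$J^k_t(\pi)=(1-\gamma)\,\mathbb E\sum_{u\ge t}\gamma^{u-t}c^k(S_u,A_u),\qquad
R^k_t=J^k_t(\pi)-\inf_{\pi_k'}J^k_t(\pi_k',\pi_{-k}).$$
The infimum is over strategies that agree with $\pi_k$ before $t$ and may use the entire history. Put $R_t=\sum_kR^k_t$. If $R_t\le\varepsilon^2$, then with probability at least $1-\varepsilon$ no player can gain more than $\varepsilon$ given its history at date $t$.

An $\varepsilon$-Nash equilibrium controls only the regret at date 1, so it says nothing about late play. We control the long-run average of $R_t$. Regret is evaluated at its own date, as in [10], and a small fraction of exceptional dates is allowed, as in [11]. Simon and Tomkowicz [12] describe such exceptional sets as firewalls, and show that allowing them does not ensure existence in general Bayesian games.

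## III. Finite-State Equilibria

**Assumption 1.** For some action profile $a^\circ$, all rows of $P(s,s')=f(s'\mid s,a^\circ)$ have the same support.

We say that the players *idle* when they play $a^\circ$. Let $\nu$ be the invariant law of $P$, and fix $\delta\in(0,1)$ with
$$\delta\nu(s')\le P(s,s')\le\delta^{-1}\nu(s')\quad\text{for all }s,s'.\tag{1}$$
The *fresh game* is the game started with $S_1\sim\nu$ and $O_1\sim z(\cdot\mid S_1,a^\circ)$.

### A. Closed Sets and Correct Conjectures

**Definition 1.** A set $U\subseteq\mathcal N$ is *closed* if, in the fresh game, any two strategy profiles that agree on $U$ give the same joint law to the feedback of the members of $U$.

The set $\mathcal N$ is closed. Lemma 3 in the appendix gives each player $k$ a closed set $U(k)\ni k$ and a protocol through which $k$ learns messages from all members of $U(k)$. The protocol uses only the game's own actions.

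Our strategies repeatedly simulate a finite *reference game*. In it, the players idle until each has $T$ observations, disclose these through the protocol, and then play an equilibrium for $H$ dates. Appendix B specifies the parameters, including a cut $m<T$.

> **Algorithm 1** (player $k$).
> 1. Play an equilibrium of the game truncated after $\ell$ dates. Treat the resulting history as the first observation.
> 2. Idle until there are $m$ observations. Store them permanently as $X^k$.
> 3. Repeat the following cycle.
>    - Idle for $r$ dates, keeping only the last observation.
>    - Append it to $X^k$, and treat the result as a reference history at date $m+1$.
>    - Follow the reference strategy to its end, then erase everything except $X^k$.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a profile of finite-state strategies such that*
$$R_1\le\varepsilon,\qquad\limsup_{n\to\infty}\frac1n\sum_{t=1}^nR_t\le\varepsilon.$$
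*For a fixed game, the number of bits is polynomial in $1/\varepsilon$.*

*Proof sketch.* A simulated history joins an old segment to a recent one. Since $U(k)$ is closed, what player $k$ learned between the segments is essentially no more useful than the two hidden states at the join. Given the player's information in the reference game, hidden states at well-separated dates are nearly independent. Only a few of them can then be informative about the next $\ell$ dates of play. Some location of the join is therefore harmless on average. Appendix B gives the full proof.

Several ingredients come from other settings: actions as messages [13], periodic sharing of observations [14], and the use of an information inequality to select a harmless coordinate [15].

Theorem 1 gives the two Berk–Nash conditions, with exact consistency and approximate optimality. The belief below covers the opponents' memories as well as the physical state used in [1].

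**Corollary 1.** *For the profile in Theorem 1, let player $k$ conjecture the opponents' actual strategies, and let $\mathbf b^k_t$ be its Bayesian belief on the finite set $\mathcal S\times\mathcal M^{-k}$. The conjecture has zero Kullback–Leibler divergence from the law of the feedback. If $V^k$ is the optimal normalized cost in the conjectured finite POMDP, then*
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_k\big(J^k_t(\pi)-\mathbb E V^k(\mathbf b^k_t)\big)\le\varepsilon.$$

*Proof.* With the opponents fixed, player $k$ faces exactly a POMDP with hidden state $(S_t,M^{-k}_t)$. Its conjectured and actual feedback laws thus coincide. The belief is a sufficient statistic for this POMDP, so the summand equals $R^k_t$. ∎

### B. Convergence in Generic AISGs

Algorithm 1 needs a common start and knowledge of all costs. Generically, both can be removed. Call strategies *uncoupled* if each player's strategy is chosen without reference to the other players' costs.

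**Assumption 2.** For every ordered pair $k'\ne k$, player $k'$ has an action that changes the law of $k$'s next observation, relative to idling, when the state has law $\nu$ and all other players idle.

Suppose all state, action and observation sets have at least two elements. Then Assumptions 1 and 2 hold on an open set of kernels of full measure. Indeed, strictly positive $f$ satisfy Assumption 1 for any fixed $a^\circ$, and $\nu$ is rational in $f$. For each pair of players, failure of Assumption 2 forces a rational function of $(f,z)$ to vanish. This function is not identically zero: let the two action profiles lead to different state laws that $k$'s observation distinguishes. The same argument applies within the product observation kernels of [1].

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there are uncoupled finite-state strategies, using $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ bits for a fixed game, and a date $t_0$ with the following properties. For every initial law of the state and memories:*

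1. *the law of $(S_t,M^1_t,\dots,M^N_t)$ converges geometrically to the unique invariant law;*
2. *$R_t\le\varepsilon$ for every $t\ge t_0$.*

*Proof sketch.* Every player can hear every other, so the first observations of each simulation can be disclosed to everyone, together with rounded costs. No permanent record is needed. Player 1 marks the start of each simulation by a pattern of actions. Rare long pauses restore synchronization much faster than errors destroy it. Appendix C gives the full proof.

In particular, play recovers from any finite period of deviations or corrupted memories. Closed sets also determine exactly when private costs are an obstacle.

**Corollary 2.** *Let Assumption 1 hold, let the game start fresh, and let every player have at least two actions. The following are equivalent.*

1. *For every $\varepsilon>0$, uncoupled strategies achieve long-run average regret at most $\varepsilon$ for all costs.*
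2. *The only nonempty closed set is $\mathcal N$.*

## IV. Case Study: Intrusion Response

Consider a variant of the intrusion game in [1] with several attackers and defenders, private alerts and hidden actions. The state lists the compromised servers. Recovery is unreliable: afterwards, each server is compromised independently, with a probability in $(0,1)$ that depends on its previous status. The recovery profile satisfies Assumption 1, so Theorem 1 applies whatever the other transitions and the alert distributions are.

A small example shows why Assumption 1 cannot give small regret after *every* history. Take one server, a passive opponent and $\gamma=0$. The binary state stays fixed until recovery redraws it uniformly. Each alert equals the state with probability $2/3$. The defender either recovers, at cost $1$, or guesses the state, at cost $1/2$ if wrong.

Fix a finite-state strategy. If some reachable memory recovers with certainty, the conditional regret there is at least $3/4$. Otherwise the alerts $1^n0^{2n}$ can occur without recovery. For large $n$, a memory state repeats during the first $n$ alerts. Repeating that loop gives the same final memory after $1^{n'}0^{2n}$ for some $n'\ge3n$. The two histories make opposite states almost certain, so one of them has conditional regret at least $1/5$.

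## V. Conclusion

With one mixing action profile, finite and correct conjectures are compatible with arbitrarily small long-run average regret under any observation kernel. Generically, uncoupled finite-state strategies reach such a steady state from any initial condition.

The idle and disclosure dates need not be individually optimal, and their full cost is included in our regret bounds. We do not claim efficient computation of the reference equilibrium, or convergence of the original COL algorithm. We do not know whether Assumption 1 alone permits small expected regret at every date.

## Appendix

Distances between laws are in total variation. Constants in $O(\cdot)$ depend only on the game. Put $\lambda=1-\delta^2$.

### A. Four Lemmas

The first lemma is the standard forgetting property [16]. The second uses the splitting construction of [17].

**Lemma 1.** *Suppose the players idle at dates $u,\dots,u'-1$. Condition on an event determined by play up to date $u$, and on some of the observations at dates $u+1,\dots,u'$. Then $S_u,\dots,S_{u'}$ is a Markov chain. Its kernels do not depend on the earlier event, and each contracts distances by the factor $\lambda$.*

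*Proof.* Let $\beta_j(s')$ be the likelihood of the conditioned observations after date $j$, given $S_{j+1}=s'$. By (1), the kernel at date $j$ satisfies
$$\frac{P(s,s')\beta_j(s')}{\sum_yP(s,y)\beta_j(y)}\ge\delta^2\,\frac{\nu(s')\beta_j(s')}{\sum_y\nu(y)\beta_j(y)}.$$
Its rows therefore share a component of mass $\delta^2$. ∎

**Lemma 2.** *Let $U$ be closed. Starting from any state, suppose all players idle for $r$ dates and then follow arbitrary strategies, which may use the observations from the idle dates. Changing the later strategies of players outside $U$ changes the joint law of $U$'s feedback, over any horizon, by at most $\lambda^r$.*

*Proof.* By (1), each idle transition can be generated by a hidden coin that, with probability $\delta^2$, draws the new state from $\nu$. Condition on the date of the first success among the $r$ coins, and on all states and observations preceding the draw from $\nu$. The law of these variables does not depend on the later strategies.

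From that draw onward the game is fresh. Each player follows a strategy with its earlier observations as fixed parameters. By closedness, the law of $U$'s remaining feedback does not depend on the outsiders' strategies. All $r$ coins fail with probability $\lambda^r$. ∎

**Lemma 3.** *There are closed sets $U(k)\ni k$ with the following property. For $L\ge2$ and $\eta\in(0,1/2)$, there is a protocol of $O(L\log^N(L/\eta))$ dates in which each player's actions depend only on its own $L$-bit message and its feedback during the protocol. For every starting state and all messages, with probability at least $1-\eta$ every player $k$ decodes the messages of all members of $U(k)$.*

*Proof.* Say that $k$ *hears* $U$ if, for all $L$ and $\eta$, such a protocol delivers the messages of $U$ to $k$ in $O(L\log^{|U|-1}(L/\eta))$ dates. Player $k$ hears $\{k\}$. Suppose it hears a set $U$ that is not closed.

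Finite-horizon laws are multilinear in mixed strategies. Changing one outsider at a time therefore gives two pure profiles in the fresh game that differ only in the strategy of one player $k'\notin U$, and an event $E$ in $U$'s observations over a fixed horizon with probabilities $p_0\ne p_1$.

To send a bit $b$, the players idle for $d$ dates, where $\lambda^d\le|p_1-p_0|/4$, and then play profile $b$ for that horizon. Only $k'$ needs to know $b$. Given any past, $E$ has probability within $|p_1-p_0|/4$ of $p_b$. By the Azuma–Hoeffding inequality, $O(\log(L/\eta))$ repetitions per bit make the message recoverable from $U$'s joint observations, with error at most $\eta/2$.

Each member of $U$ appends its observations from these trials to its own message. The new messages have $O(L\log(L/\eta))$ bits, and are delivered to $k$ with error at most $\eta/2$. Thus $k$ hears $U\cup\{k'\}$.

The enlargement ends at a closed set $U(k)$. Run the resulting $N$ protocols in sequence, each with error $\eta/N$. ∎

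**Local regret.** Fix a player $k$, a date $t$ and a lookahead $\ell\ge1$. A *plan* prescribes a player's actions at dates $t,\dots,t+\ell-1$ as functions of its observations after $t$. By Kuhn's theorem, we may suppose that each player $k'$ draws a plan $\sigma^{k'}$ at date $t$, using its history and new private randomness. The variable $\Xi=(S_t,\sigma^{-k})$ has at most $e^\kappa$ values, where
$$\kappa=\ln|\mathcal S|+\sum_{k'}\ell\,|\mathcal O^{k'}|^\ell\ln|\mathcal A^{k'}|.$$
Let $g(\sigma,\Xi)\in[0,1]$ be $k$'s expected normalized discounted cost on these $\ell$ dates under plan $\sigma$. For a finite-valued variable $F$, define
$$v(F)=\min_{\sigma(\cdot)}\mathbb E\,g(\sigma(F),\Xi),\qquad\rho(F)=\mathbb E\,g(\sigma^k,\Xi)-v(F).$$
Later dates have total weight $\gamma^\ell$. Hence, whenever $F$ determines $\mathbf h^k_t$,
$$R^k_t\le\rho(F)+\gamma^\ell.\tag{2}$$

**Lemma 4.**

(a) *Changing the underlying law by $\eta$ changes $v(F)$ by at most $\eta$ and $\rho(F)$ by at most $2\eta$.*

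(b) *If $Z$ equals a function of $F$ with probability at least $1-\eta$, then $v(F)-v(F,Z)\le\eta$. If $Z$ and $\Xi$ are independent given $F$, this difference is zero.*

(c) *If $Z_1,\dots,Z_M$ are independent given $F$, then*
$$\frac1M\sum_i\big(v(F)-v(F,Z_i)\big)\le\sqrt{\kappa/(2M)}.$$

(d) *Suppose $\sigma^k$ and $\Xi$ are independent given $F$. Multiplying the law by a density that depends only on $F$ and is at most $C$ multiplies $\rho(F)$ by at most $C$.*

*Proof.* Part (a) holds for each decision rule, hence for the minimum. For (b), substitute the estimate of $Z$ into the optimal rule. In the independent case, $Z$ leaves the conditional law of $\Xi$ unchanged.

For (c), the minimal conditional cost is 1-Lipschitz in the conditional law of $\Xi$. Pinsker's inequality thus bounds the $i$th difference by $\sqrt{I(\Xi;Z_i\mid F)/2}$. Conditional independence gives
$$\sum_iI(\Xi;Z_i\mid F)\le I(\Xi;Z_1,\dots,Z_M\mid F)\le\kappa,$$
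and Jensen's inequality finishes the proof.

For (d), $\rho(F)$ is the expectation of $\mathbb E[g(\sigma^k,\Xi)\mid F]-\min_\sigma\mathbb E[g(\sigma,\Xi)\mid F]$. This function of $F$ is nonnegative and is unchanged by the density. ∎

### B. Full Proof of Theorem 1

Fix $\theta\in(0,1/10)$ and choose, in order:

- the least $\ell\ge1$ with $\gamma^\ell\le\theta$;
- $M=1+\lceil\kappa/\theta^2\rceil$;
- the least $r\ge2$ with $(M+1)\lambda^{r-1}\le\theta$, and $T=(M+2)r$.

Step 1 of Algorithm 1 gives $R_1\le N\theta$, whatever follows. Renumber the next date as 1, with each player's history as its first observation.

Let $W^k$ denote the first $T$ observations of player $k$. They take $O(T+\ell)$ bits. Let $D$ be the length of the protocol in Lemma 3 for these messages and error $\theta$. Put $H=\lceil(r+T+D+\ell)/\theta\rceil$.

**Step 1: The reference game.** The players idle at dates $1,\dots,T-1$ and run the protocol at dates $T,\dots,T+D-1$. With this behavior prescribed, the next $H$ dates form a finite game with perfect recall and discounted costs. Fix a Nash equilibrium in behavior strategies.

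If $\gamma>0$, this equilibrium has zero continuation regret, up to the horizon, at each of the $H$ dates. If $\gamma=0$, take a limit point of such equilibria as the discount factor decreases to zero. It has the same property by continuity.

Call the first $H-\ell$ of these dates *regular*. Fix a regular date $t$ and a player $k$, and write $U=U(k)$ and $F=(\mathbf h^k_t,W^U)$. Equilibrium gives $\rho(\mathbf h^k_t)\le\gamma^\ell$. Since $k$ decodes $W^U$ with error at most $\theta$, Lemma 4(b) gives
$$\rho(F)\le2\theta.\tag{3}$$

**Step 2: Choosing the cut.** Put $Z_i=(S_{ir},S_{ir+1})$ for $1\le i\le M$, and $n=(M+1)r$. Let $Y$ be $U$'s observations through date $n$, and let $V$ be its feedback at dates $n+1,\dots,t$.

There are $r$ idle transitions after date $n$. Apply Lemma 2, comparing with outsiders who idle forever. Given all play through $n$, the law of $V$ is then within $\lambda^r$ of a kernel depending only on $(Y,S_n)$.

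Given $Y$, consecutive members of $Z_1,\dots,Z_M,S_n$ are separated by $r-1$ transitions of the chain in Lemma 1. Their conditional joint law is therefore within $M\lambda^{r-1}$ of the product of its marginals.

Making both replacements changes the law of $(Y,V,Z_1,\dots,Z_M)$ by at most $\theta$. Under the new law, $V,Z_1,\dots,Z_M$ are independent given $Y$. The variable $F$ is a function of $(Y,V)$ and determines $Y$, so the $Z_i$ are also independent given $F$.

Attach $\Xi$ using its original conditional law given $(F,Z_1,\dots,Z_M)$, defined arbitrarily on null events. This does not increase the distance. Lemma 4(a,c) and (3) give, under the original reference law,
$$\frac1M\sum_i\rho(F,Z_i)\le2\theta+2\theta+\sqrt{\kappa/(2M)}\le5\theta.$$
Average over players and regular dates. For some single index $i$,
$$\operatorname*{average}_{k,\ t\text{ regular}}\ \rho(F,Z_i)\le5\theta.\tag{4}$$
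Use $m=ir$ in Algorithm 1.

**Step 3: Comparing actual and reference play.** Fix any cycle, and let $\tau$ be the actual date that simulates reference date $m+1$. The players idle at dates $m,\dots,m+r-1$ and at dates $\tau-r,\dots,\tau-1$. In the first cycle these intervals coincide.

Let $X$ be the profile of stored observations. Fix $k$ and $U=U(k)$, and now let $V$ be all of $U$'s feedback at dates $m+1,\dots,\tau-1$. We use three facts.

1. Given $(X,S_m)$, the law of $V$ is within $\lambda^r$ of a kernel $K(\cdot\mid X^U,S_m)$. This is Lemma 2, again comparing with outsiders who idle forever. The bound does not grow with the number of completed cycles.
2. Given $(X,S_m,V)$, the law of $S_\tau$ is within $\lambda^r$ of a kernel $\varphi(\cdot\mid V)$. Indeed, apply Lemma 1 to the last $r$ transitions, and define $\varphi$ by starting their conditional kernels at a fixed state. The last kernel is $P$, so $\varphi\le\delta^{-1}\nu$.
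3. Given all earlier play and $S_\tau$, the rest $\omega$ of the cycle, including $O_\tau$, has its reference law given $X$ and $S_{m+1}=S_\tau$. This holds because the players retain only $X$.

Consequently, the actual law of $(X,S_m,V,S_\tau,\omega)$ is within $2\lambda^r$ of
$$Q(x,s,y,s',\omega)=\mathbb P_{\rm ref}(x,s)\,K(y\mid x^U,s)\,\varphi(s'\mid y)\,\mathbb P_{\rm ref}(\omega\mid x,s').$$
Sum out $y$ and identify $S_\tau$ with the reference state $S_{m+1}$. By (1), the density with respect to the reference law is
$$\frac{\sum_yK(y\mid x^U,s)\varphi(s'\mid y)}{P(s,s')}\le\delta^{-2}.\tag{5}$$

At a simulated regular date, let $F$ be as in Step 1, and give player $k$ the information $(F,S_m,S_\tau,V)$. This determines its entire actual history. Under $Q$, the variable $V$ is independent of all the others given $(X^U,S_m,S_\tau)$, so it can be dropped by Lemma 4(b).

The density (5) is a function of $(F,S_m,S_\tau)$. Lemma 4(d) applies because $\sigma^k$ is drawn from the simulated history with new randomness. Together with Lemma 4(a) and (2), it bounds $k$'s actual regret at this date by
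$$\gamma^\ell+4\lambda^r+\delta^{-2}\rho_{\rm ref}(F,Z_i)\le5\theta+\delta^{-2}\rho_{\rm ref}(F,Z_i).\tag{6}$$

**Step 4: Averaging.** A cycle has at least $H$ dates, of which at most $r+T+D+\ell\le\theta H$ are not regular. On those dates we use $R_t\le N$. By (4) and (6), the average of $R_t$ over every cycle is at most $N(6+5\delta^{-2})\theta$. Choose $\theta$ so that this equals $\varepsilon$.

A player stores a simulated history and a counter, using $O(H)$ bits. Since $\ell=O(\log(1/\theta))$, the quantities $\kappa,M,T,D,H$ are all polynomially bounded in $1/\theta$. ∎

### C. Full Proof of Theorem 2

Assumption 2 excludes every proper nonempty closed set, so $U(k)=\mathcal N$ for all $k$. Fix $\theta\in(0,1/10)$ and positive integers $\ell,r=O(\log(1/\theta))$ with $\gamma^\ell\le\theta$ and $\lambda^{r-1}\le\theta$.

**Step 1: Sessions.** A *session* has $\Lambda=r+D+H$ dates. A player idles for $r$ dates and records the resulting observations $W^k$. It then runs the protocol of Lemma 3, with error $\theta$, to send $W^k$ and its cost function rounded down to multiples of $\theta$. This takes $D=\mathrm{polylog}(1/\theta)$ dates.

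For the last $H$ dates, it follows a reference equilibrium for the decoded costs, selected by a fixed common rule. The reference game is that of Appendix B, with a fresh start, $T=r$ and these messages.

In this reference game put $F=(\mathbf h^k_t,W)$. By Lemma 1, the law of $(S_1,S_r)$ given $W$ is within $\theta$ of a product law. Later play depends on the past only through $(W,S_r)$. Thus Lemma 4(a,b) gives $v(F)-v(F,S_1)\le2\theta$. Adding (3), and $2\theta$ for rounding, gives $\rho(F,S_1)\le6\theta$ at regular dates.

Suppose all players begin an actual session together, and condition on the entire past, including the current state $s$. Up to a decoding error of probability $\theta$, the session has the reference law multiplied by $P(s,S_1)/\nu(S_1)\le\delta^{-1}$. By Lemma 4(a,d), at each regular date the local regret of a player who is told this entire past is at most
$$(6\delta^{-1}+2)\theta.\tag{7}$$

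**Step 2: A synchronization signal.** For each $k\ge2$, Assumption 2 gives an action $a_k$ of player 1 and an observation $o_k$ of player $k$ whose probability, from state law $\nu$, rises from $p_k$ under idling to $q_k>p_k$. Choose $d\ge1$ with $\lambda^d\le\min_k(q_k-p_k)/8$.

For an integer $n$, put
$$G=(N-1)n,\qquad t_j=2d(j+2Gj^2)\quad(1\le j\le G),\qquad B=t_G+1.$$
The positive differences $t_j-t_i$ are distinct multiples of $2d$, as in a Golomb ruler. To see this, divide by $2d$. The residue modulo $2G$ determines $j-i$, and the quotient then determines $j+i$.

Assign $n$ of the indices to each $k\ge2$. The *beacon* lasts $B$ dates, numbered from 0. Player 1 plays $a_k$ at the dates $t_j$ assigned to $k$, and otherwise idles.

A listening player $k$ keeps its last $B$ observations and, once it has that many, performs a test at each date. It aligns the last of its positions $t_j+1$ with the present and inspects all $n$ of these positions. The test fires if the frequency of $o_k$ exceeds $(p_k+q_k)/2$.

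Suppose everyone idles throughout the window, apart from the beacon. At the correct alignment, each inspected observation equals $o_k$ with conditional probability at least $q_k-\lambda^d$, given the earlier inspected observations.

For a test made $u\ge1$ dates early, beacon action $i$ falls in the $d$ dates before inspected position $j$ only if $t_j-t_i\in[u,u+d-1]$. At most one pair satisfies this. At every other position, the conditional probability of $o_k$ is at most $p_k+\lambda^d$.

By Azuma–Hoeffding, each early or correctly aligned test therefore errs with probability at most $e^{-\beta n}$, for a constant $\beta>0$ and all large $n$. Put $H=\lceil(r+D+B+\ell)/\theta\rceil$. Since $B=O(n^3)$, we can choose $n=O(\log(1/\theta))$ so that
$$\eta:=4N\Lambda e^{-\beta n}\le\theta^{4N+1}.$$

**Step 3: The strategies.** Player 1 repeats an idle pause, a beacon and a session. The pause lasts $3\Lambda$ dates with probability $\theta$. Otherwise it lasts $B$ or $B+1$ dates, with equal probability.

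Each other player idles and listens until its test fires. It waits until the inferred end of the beacon, performs a session, and resumes listening with an empty window. At the start of each session it becomes *mute* with probability $\theta$, in which case it idles for that session's $\Lambda$ dates. Every player erases its earlier data when a session starts.

These strategies are uncoupled and use $O(\Lambda)=\theta^{-1}\mathrm{polylog}(1/\theta)$ bits.

Call a date a *common start* if all players begin a session on it. After a common start, player 1's next start is common with probability at least $1-\eta$. Indeed, until the first erroneous test the other players idle through the pause and beacon, so Step 2 and a union bound apply.

Now start from arbitrary memories. Player 1 begins a new pause within $5\Lambda$ dates. With probability at least $\theta^{4N}$, this pause is long and the next four sessions of every other player are mute. On this event:

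- everyone idles from date $\Lambda$ of the pause to its end;
- with conditional probability at least $1-\eta$, no test errs from date $\Lambda+B$ through the beacon;
- in that case, every other player has a full listening window by date $2\Lambda+3B<3\Lambda$, and then detects the beacon.

Thus, from any condition, a common start occurs within $9\Lambda$ dates with probability at least $\theta^{4N}/2$.

**Step 4: Convergence and regret.** The state and memories form a finite Markov chain. Fix $s,o$ with $\nu(s)z(o\mid s,a^\circ)>0$. Consider the configuration one date after a common start, with nobody mute, state $s$ and recorded observations $o$. It is accessible from every configuration. The two short pauses give it return times differing by one. The chain therefore has a unique recurrent class, which is aperiodic. This proves assertion 1.

Call a date *good* if all players are at the same regular date of a session and nobody is mute. The expected time between common starts is at most
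$$\Lambda+2B+1+3\theta\Lambda+18\eta\Lambda\theta^{-4N}=(1+O(\theta))H.$$
The expected number of good dates between them is at least $(1-N\theta)(H-\ell)$. Both bounds are uniform in the starting state. By the ergodic theorem, good dates have invariant probability $1-O(\theta)$.

By assertion 1, every date $t\ge t_0$ is good with probability $1-O(\theta)$, for some $t_0>\Lambda$ independent of the initial condition. Tell player $k$ whether $t$ is good and, if so, give it the entire past at the start of the session. Sessions cannot be interrupted, so this past, including the muting decisions, already determines that $t$ is good. Hence (7) applies conditionally.

On the remaining event, local regret is at most one. Equation (2) gives $R_t=O(\theta)$. Taking $\theta$ to be a small constant multiple of $\varepsilon$ proves assertion 2. ∎

### D. Full Proof of Corollary 2

If $\mathcal N$ is the only nonempty closed set, repeat the sessions of Appendix C from date 1 without pauses, beacons or muting, with $H\ge(r+D+\ell)/\theta$. Step 1 there used only $U(k)=\mathcal N$. By (2) and (7), the average regret is $O(\theta)$.

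Conversely, let $U$ be a proper nonempty closed set, with $k\in U$ and $k'\notin U$. Label each player's actions by 0 and 1, using both labels. In game $b\in\{0,1\}$, player $k'$ pays one when its label differs from $b$. Player $k$ pays one when its label differs from that of $k'$. All other costs are zero.

Uncoupled strategies of the members of $U$ are the same in both games. By closedness, $k$'s actions have the same law in both.

Fix $t$, and let $e_b$ be the continuation cost of $k'$ in game $b$, which equals its regret. The continuation costs of $k$ in the two games sum to at least $1-e_0-e_1$. In game $b$, player $k$ can use label $b$ at date $t$ and uniform labels afterwards, at cost at most $e_b+\gamma/2$.

Its two regrets therefore sum to at least $1-\gamma-2(e_0+e_1)$. The two total regrets thus sum to at least $(1-\gamma)/2$ at every date. In one of the games, the upper long-run average regret is at least $(1-\gamma)/4$. ∎
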